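\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\1}{{\bf 1}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{{\rm tr}\,}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
{\LARGE ABC Shadow algorithm: convergence\\[4pt] and sharp error bounds}\\[.25in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize ABSTRACT: The ABC Shadow algorithm approximately samples a posterior whose likelihood has an intractable normalising constant. It makes $n$ Metropolis steps of size $\Delta$ for each simulated auxiliary pattern. Its known guarantee is a total variation error $O(n\Delta)$, valid for $n$ steps and one fixed pattern. We show that the exact order of this error is $\sqrt n\,\Delta$. We then study the complete algorithm, in which the pattern is refreshed. It has a unique equilibrium distribution, which it approaches geometrically fast, and it stays within $O(\sqrt n\,\Delta)$ of an exact sampler for all time. When the log-densities have Lipschitz gradients, the equilibrium distribution is within $O(\Delta+n\Delta^2)$ of the posterior. Both terms are necessary, even for a Poisson model. The results hold on every compact convex parameter set, allow inexact simulation of the auxiliary pattern, and cover the Strauss, Candy and area-interaction models.}
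\end{quote}

\section{Introduction}

Suppose that a spatial pattern $\yy$, such as a set of galaxy positions or a network of segments, is modelled by a Gibbs process. Its density with respect to a reference measure $\mu$ on the configuration space $\Omega$ is
\[
p(\yy|\theta)=\frac{\exp[-U(\yy|\theta)]}{\zeta(\theta)},\qquad \theta\in\Theta\subset\RR^r .
\]
Given a prior $p(\theta)$, inference rests on the posterior $\pi(\theta)\propto p(\yy|\theta)p(\theta)$. The function $\zeta$ is usually unknown, so an ordinary Metropolis--Hastings (MH) chain for $\pi$ cannot be run.

The ABC Shadow algorithm of Stoica, Philippe, Gregori and Mateu~\cite{SPGM} avoids $\zeta$. It simulates an auxiliary pattern $\xx$, uses it for $n$ steps of size $\Delta$ of a \emph{shadow chain}, and starts again with a new pattern. Theorem~1 and Proposition~1 of~\cite{SPGM} compare the shadow kernel $P_{s,\xx}$ with an \emph{ideal} kernel $P_{i,\xx}$ that preserves $\pi$. In total variation, they give
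\begin{equation}
\|P_{i,\xx}^n(\theta,\cdot)-P_{s,\xx}^n(\theta,\cdot)\|\le C(\xx)\,n\Delta .
\label{old}
\end{equation}
The later analysis of the annealed algorithm~\cite{SDPH} rests on the same estimate.

In $n$ steps, both chains move by at most $n\Delta/2$. So when $n\Delta$ is small, they are still next to their starting point. Moreover, \eqref{old} does not describe the effect of refreshing $\xx$. It therefore leaves open how far the output of the algorithm is from $\pi$.

This paper sharpens~\eqref{old} and answers that question. Theorem~\ref{thmFrozen} replaces $n\Delta$ by $\sqrt n\,\Delta$ and gives a matching lower bound. Theorems~\ref{thmTrack} and~\ref{thmBias} concern the kernel $K$ of a complete iteration. With exact auxiliary simulation and $n\Delta^2$ small, they give
\begin{equation}
\sup_{\theta\in\Theta}\|K^k(\theta,\cdot)-\pi\|\le Ce^{-ckn\Delta^2}+C(\Delta+n\Delta^2),\qquad k\ge0 .
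\label{new}
\end{equation}
Theorem~\ref{thmSharp} shows that the order $\Delta+n\Delta^2$ is attained. We know of no earlier bound on the equilibrium bias of this algorithm.

Section~2 recalls related samplers and results. Section~3 states the upper bounds, and Section~4 applies them to point processes. All the theorems are proved in the Appendix.

\section{Sampling posterior distributions}

The set $\Theta$ is compact and convex, with non-empty interior. We assume that $p(\xx|\theta)>0$ on $\Omega\times\Theta$ and that $\pi>0$ on $\Theta$, and we write $\ell_\xx=\log p(\xx|\cdot)$. The total variation norm is $\|\nu\|=\sup_A|\nu(A)|$.

Let $h=\Delta/2$, and let $V$ be the volume of the ball $b(\theta,h)$. Proposals outside $\Theta$ are rejected. Put
\[
J(\theta,d\psi)=\frac1V\,\1\{\psi\in b(\theta,h)\cap\Theta\}\,d\psi,
\]
\[
D_af(\theta)=\int a(\theta,\psi)[f(\psi)-f(\theta)]\,J(\theta,d\psi).
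\]
Thus $\Id+D_a$ is the kernel that proposes uniformly in the ball and accepts with probability $a$.

\subsection{Exact solution: the exchange algorithm}

Auxiliary patterns were used to cancel $\zeta$ in~\cite{MPRB}. The exchange algorithm~\cite{MGM} is a variant of this idea. It proposes $\psi$, draws $\xx$ from $p(\cdot|\psi)$, and accepts with probability
\begin{equation}
\alpha_\xx(\theta,\psi)=\min\left\{1,\frac{\pi(\psi)\,p(\xx|\theta)}{\pi(\theta)\,p(\xx|\psi)}\right\},
\label{alpha}
\end{equation}
in which $\zeta$ does not appear. Its kernel is
\[
E=\Id+D_{\alpha_e},\qquad \alpha_e(\theta,\psi)=\int\alpha_\xx(\theta,\psi)\,p(\xx|\psi)\,\mu(d\xx).
\]
Since $\pi(\theta)\alpha_e(\theta,\psi)$ is symmetric, $E$ is reversible with respect to $\pi$. Every step needs a new exact simulation.

\subsection{Approximate solution: perturbed chains}

Approximate samplers are often analysed by dividing the error of one iteration by the contraction rate of an exact chain~\cite{Mitr,AFEB,RS}. For $K$ and $E^n$, the total variation error bound and the contraction rate found below both have order $n\Delta^2$, so their ratio gives no information. We use instead the subadditivity of the squared Hellinger distance, together with an $L^2$ argument. These two kinds of tools are applied to other perturbation problems in~\cite{LLS} and~\cite{NR}, respectively.

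The term $n\Delta^2$ in~\eqref{new} is analogous to the first order bias of stochastic gradient Langevin dynamics~\cite{VZT,LW}. A Langevin scheme driven by auxiliary patterns appears in~\cite{AFEB}. Those results concern Gaussian increments, and do not cover the rejections and the boundary present here.

\section{ABC Shadow algorithm}

\subsection{Ideal and shadow chains}

Fix a pattern $\xx$. The shadow kernel is $P_{s,\xx}=\Id+D_{\alpha_\xx}$. Let $\bar p_\xx(\theta)$ be the average of $p(\xx|\cdot)$ over $b(\theta,h)\cap\Theta$. The ideal chain is the MH chain for $\pi$ with proposal $p(\xx|\psi)J(\theta,d\psi)/\bar p_\xx(\theta)$. Its kernel is $P_{i,\xx}=\Id+D_{\beta_\xx}$, where
\[
\beta_\xx(\theta,\psi)=\min\left\{\frac{p(\xx|\psi)}{\bar p_\xx(\theta)},\ \frac{\pi(\psi)\,p(\xx|\theta)}{\pi(\theta)\,\bar p_\xx(\psi)}\right\}.
\]
These are the chains of~\cite{SPGM}, completed by a convention for the balls that cross $\partial\Theta$.

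\begin{thm}
\label{thmFrozen}
Assume that $\log\pi$ and $\ell_\xx$ belong to $\cC^1(\Theta)$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $\Theta$ and $\pi$, such that for all $n$, $\Delta$ and $\theta$,
\[
\|P_{i,\xx}^n(\theta,\cdot)-P_{s,\xx}^n(\theta,\cdot)\|\le C\bigl(1+\sup_\Theta|\nabla\ell_\xx|\bigr)\sqrt n\,\Delta .
\]
\item[(ii)] Let $\theta$ be an interior point with $\nabla\ell_\xx(\theta)\neq0$. There is $c>0$, independent of $n$ and $\Delta$, such that this distance is at least $c\sqrt n\,\Delta$ whenever $n\Delta^2\le c$.
\end{enumerate}
\end{thm}

The two chains thus stay close for order $\Delta^{-2}$ steps, against $\Delta^{-1}$ in~\eqref{old}. They cannot stay close for ever: by~\eqref{alpha}, $P_{s,\xx}$ is the Metropolis kernel for the density proportional to $\pi(\theta)/p(\xx|\theta)$. The pattern must be refreshed.

\subsection{Shadow chain with refreshed patterns}

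Let $Q_\theta(d\xx)$ be the law of the pattern that the simulator returns at the parameter $\theta$. For an exact simulator, $Q_\theta=p(\cdot|\theta)\mu$.

\begin{algo}[ABC Shadow~\cite{SPGM}]
Given the current state $\theta$:
\begin{enumerate}
\item Draw $\xx$ from $Q_\theta$.
\item Make $n$ steps of $P_{s,\xx}$ from $\theta$, and return the last state.
\end{enumerate}
\end{algo}

Put $K_j(\theta,\cdot)=\int P_{s,\xx}^j(\theta,\cdot)\,Q_\theta(d\xx)$. The kernel of one iteration is $K=K_n$. We use two levels of regularity.
\begin{description}
\item[(H1)] The functions $\log\pi$ and $\ell_\xx$, $\xx\in\Omega$, belong to $\cC^1(\Theta)$. There are a measurable function $G\ge1$ and finite constants $M_k$ such that $|\nabla\ell_\xx|\le G(\xx)$ and, for all $\theta$ and $k\ge1$,
\[
\int G^k\,p(\cdot|\theta)\,d\mu\le M_k,\qquad \int G^k\,dQ_\theta\le M_k .
\]
\item[(H2)] In addition to (H1), $\nabla\log\pi$ is Lipschitz and $\nabla\ell_\xx$ is $G(\xx)$-Lipschitz.
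\end{description}
The error of the simulator is measured by
\[
\eta=\sup_{\theta\in\Theta}\int G\;d\,\bigl|Q_\theta-p(\cdot|\theta)\mu\bigr| .
\]
From now on, $c$, $c_0$ and $C$ are positive constants that depend only on $\Theta$, $\pi$ and $(M_k)$, unless stated otherwise.

\begin{thm}
\label{thmTrack}
Assume {\rm (H1)} and $\sqrt n\,\Delta+\eta\le c_0$. Then $K$ has a unique equilibrium distribution $\pi_*$, and for all $\theta\in\Theta$ and $k\ge0$,
\[
\|K^k(\theta,\cdot)-\pi_*\|\le Ce^{-ckn\Delta^2},
\qquad
\|K^k(\theta,\cdot)-E^{nk}(\theta,\cdot)\|\le C(\sqrt n\,\Delta+\eta).
\]
In particular, $\|\pi_*-\pi\|\le C(\sqrt n\,\Delta+\eta)$.
\end{thm}

So the algorithm follows the exchange chain with the same step size for all time, while simulating $n$ times fewer patterns. The reason is that the leading error in Theorem~\ref{thmFrozen} cancels on averaging over $\xx$. Under (H2) there is a second cancellation at equilibrium, which gives our main result.

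\begin{thm}
\label{thmBias}
Assume {\rm (H2)} and $\sqrt n\,\Delta+\eta\le c_0$. Then
\[
\|\pi_*-\pi\|\le C(\Delta+n\Delta^2+\eta).
\]
\end{thm}

The simulation error $\eta$ is not multiplied by the mixing time. Precision $\epsilon$ is reached with $\Delta$ and $\eta$ of order $\epsilon$, $n$ of order $1/\epsilon$, and $O(\epsilon^{-1}\log\epsilon^{-1})$ patterns. The bias can also be removed by changing the parameters during the run.

\begin{cor}
\label{corExact}
Suppose that iteration $k$ uses deterministic parameters $n_k\ge4$ and $\Delta_k$, and a simulator with error $\eta_k$. Assume {\rm (H1)}, with the same moment bounds at all iterations. If
\[
\sum_k n_k\Delta_k^2=\infty,\qquad \sum_k n_k\Delta_k^2\,(n_k\Delta_k^2+\eta_k^2)<\infty,
\]
then, from any starting point, the law of the output converges to $\pi$ in total variation.
\end{cor}

\section{Applications}

\subsection{Method analysis: exact order of the bias for a Poisson model}

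Let $N(\xx)$ be the number of points of $\xx$. A Poisson process of intensity $e^\theta$ on a window of unit volume has density
\[
p(\xx|\theta)=\exp[\theta N(\xx)+1-e^\theta]
\]
with respect to the unit rate process.

\begin{thm}
\label{thmSharp}
Consider this model with any observed pattern, a uniform prior on any non-degenerate compact interval, and exact simulation. There are $c,C>0$ such that, for all $n\ge1$ and $\Delta>0$ with $n\Delta^2\le c$,
\[
c\,(\Delta+n\Delta^2)\le\|\pi_*-\pi\|\le C\,(\Delta+n\Delta^2).
\]
\end{thm}

Hence a pattern can be reused for about $1/\Delta$ steps without changing the order of the bias, and in general no longer.

\subsection{Posterior approximation for spatial patterns}

Let $\mu$ be the law of a unit rate marked Poisson process on a bounded window, and let $p(\xx|\theta)\propto\exp\langle t(\xx),\theta\rangle$. Suppose that, for some constant $a$,
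\begin{equation}
|t(\xx)|\le a(1+N(\xx))^2,\qquad \sup_{\theta\in\Theta}\langle t(\xx),\theta\rangle\le a(1+N(\xx)).
\label{stable}
\end{equation}
The empty configuration bounds $\zeta$ from below. So $p(\xx|\theta)$ is at most a constant times $e^{aN(\xx)}$, and every moment of $N$ is bounded uniformly in $\theta$. Also $\nabla\ell_\xx=t(\xx)-\EE_\theta t$ and $\nabla^2\ell_\xx=-{\rm Cov}_\theta\,t$. Therefore (H2) holds, with $G$ a multiple of $(1+N)^2$, for every positive prior with Lipschitz gradient. An inexact simulator must also have bounded moments of $N$.

Condition~\eqref{stable} holds for the Poisson model and for the three point processes in~\cite{SPGM}.
\begin{itemize}
\item \emph{Strauss model.} The statistics are $N$ and a number of pairs. The coefficient of the latter is $\log\gamma\le0$. The value $\gamma=1$ is allowed.
\item \emph{Candy model.} The numbers of free, singly connected and doubly connected segments are at most $N$. The number of repulsive pairs has a non-positive coefficient.
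\item \emph{Area-interaction model.} Both statistics are at most $N$ in absolute value.
\end{itemize}
Thus~\eqref{new} applies to these models with the uniform priors on boxes used in~\cite{SPGM}. The point process experiments there take $n\Delta$ between $1$ and $5$. If $\Delta\to0$ with $n\Delta$ in this range, the bound~\eqref{old} does not tend to zero, while the bias is $O(\Delta)$.

\section{Conclusion and perspectives}

For a fixed pattern, the shadow and ideal chains separate at rate $\sqrt n\,\Delta$. With refreshed patterns, the algorithm mixes in $O(1/(n\Delta^2))$ iterations, and the sharp order of its bias is $\Delta+n\Delta^2$.

The constants are not explicit. They depend on the dimension and on the posterior, so the results give the scaling of the parameters and not their numerical values. We also assume that the law of the auxiliary pattern depends only on the current parameter. This includes an MH simulator restarted from a fixed configuration. A simulator restarted from the previous pattern remains to be studied.

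\section*{Appendix: proof of the results}

\subsection*{Preliminaries}

Write
\[
\tau=nh^2,\quad \rho=\sqrt\tau+\eta,\quad \kappa=\frac1{2(r+2)},\quad g=\nabla\log\pi,\quad S_\xx=P_{s,\xx},
\]
and let $B=\Id+D_1$ be the ball walk. We may assume throughout that $\tau$ is below a small constant. If $z$ is uniform in $b(0,h)$, its covariance is $2\kappa h^2$ times the identity. Taking the odd part of the minimum gives
\begin{equation}
\EE\bigl[z\min\{z\cdot u,z\cdot v\}\bigr]=\kappa h^2(u+v),\qquad u,v\in\RR^r.
\label{odd}
\end{equation}

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $d_H^2/2\le\|P-P'\|\le d_H$, and $d_H^2$ is at most the $\chi^2$ divergence. By Cauchy--Schwarz,
\begin{equation}
\int|F|\,d|P-P'|\le d_H(P,P')\,(2PF^2+2P'F^2)^{1/2}.
\label{cs}
\end{equation}
A distance between kernels means the supremum over the starting point. The affinity $1-d_H^2/2$ of two path laws is at least the product of the smallest one-step affinities. Hence
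\begin{equation}
d_H^2(P_1\cdots P_k,P'_1\cdots P'_k)\le\sum_i d_H^2(P_i,P'_i).
\label{subadd}
\end{equation}

Every kernel below consists of an atom at the starting point and an absolutely continuous part, which we call \emph{off-diagonal}. The atom of a product is the product of the atoms. By convexity, $b(\phi,s)\cap\Theta$ has volume at least $cs^r$ for $\phi\in\Theta$ and $s\le1$. If $|\theta-\psi|\le h$, the ball of radius $h/2$ about their midpoint lies in $b(\theta,h)\cap b(\psi,h)$. So $J\le CJ^2$, and
\begin{equation}
(J+\Id)^m\le CJ^m\quad\text{off the diagonal},\qquad 1\le m\le7.
\label{dom}
\end{equation}

For $|\theta-\psi|\le h$ we have
\begin{equation}
0\le1-\alpha_\xx\le ChG,\qquad 0\le1-\alpha_e\le Ch,\qquad |\log\beta_\xx|\le ChG.
\label{acc}
\end{equation}
In particular $J/2\le E\le J+\Id$. Integration along a segment gives, for all $\theta,\psi\in\Theta$,
\begin{equation}
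\int G^k\,|p(\cdot|\theta)-p(\cdot|\psi)|\,d\mu\le M_{k+1}|\theta-\psi|.
\label{lip}
\end{equation}
Let $\cK(\epsilon)$ be the class of Markov kernels $\Id+D_a$ with $|a-1|\le\epsilon$.

\begin{lem}
\label{lemHell}
If $T,T'\in\cK(\epsilon)$, then $\|T-T'\|\le2\epsilon$, and $d_H(T^j,T'^j)\le C\epsilon\sqrt j$ for $j\ge2$.
\end{lem}

\begin{proof}
The first claim is immediate. For the second, we may assume $\epsilon\le1/2$. Then $|T-T'|\le2\epsilon(J+\Id)$, and both kernels lie between $J/2$ and $2(J+\Id)$. Let $m\in\{2,3\}$. Telescoping and~\eqref{dom} give $|T^m-T'^m|\le C\epsilon T'^m$ off the diagonal, so this part contributes at most $C\epsilon^2$ to $d_H^2$. The atoms $t,t'$ of $T,T'$ differ by at most $2\epsilon$, and they contribute $(t^{m/2}-t'^{m/2})^2\le C\epsilon^2$. Write $j$ as a sum of twos and threes and apply~\eqref{subadd}.
\end{proof}

\begin{lem}
\label{lemMom}
If $T\in\cK(\gamma h)$ with $\gamma\ge1$, then for $j\le n$ and integers $k\ge1$,
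\[
\int|\psi-\theta|^{2k}\,T^j(\theta,d\psi)\le C_k\gamma^{2k}\tau^k .
\]
\end{lem}

\begin{proof}
Let $\sigma=\gamma\sqrt\tau\ge h$ and $\Phi(\psi)=(\sigma^2+|\psi-\theta|^2)^k$. This function is convex, and its outer normal derivative on $\partial\Theta$ is non-negative because $\Theta$ is convex. On $b(\phi,h)$, its derivatives of order $i=1,2$ are bounded by $C_k\sigma^{-i}\Phi(\phi)$. Put $q(\psi)=(h^2-|\psi-\phi|^2)_+/2$. The inequality $\Phi(\psi)-\Phi(\phi)\le\nabla\Phi(\psi)\cdot(\psi-\phi)$ and the divergence theorem give
\[
(B-\Id)\Phi(\phi)\le-\frac1V\int_\Theta\nabla\Phi\cdot\nabla q\le\frac1V\int_\Theta q\;\tr\nabla^2\Phi\le C_k\frac{h^2}{\sigma^2}\Phi(\phi).
\]
Also $|(T-B)\Phi|\le C_k\gamma h^2\sigma^{-1}\Phi$. Hence $T\Phi\le(1+C_k/n)\Phi$, and the claim follows by iteration.
\end{proof}

\subsection*{Proof of Theorem~\ref{thmFrozen}}

(i) Take $G=1+\sup|\nabla\ell_\xx|$. We may assume $hG\le1$. By~\eqref{acc}, both kernels are in $\cK(ChG)$, and Lemma~\ref{lemHell} applies.

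(ii) In this part the constants may depend on $\xx$ and $\theta$. Let $s=\nabla\ell_\xx$. On compact subsets of the interior of $\Theta$, symmetry of the ball gives $\bar p_\xx=p(\xx|\cdot)(1+o(h))$. So, at $(\phi,\phi+z)$ with $|z|\le h$,
\[
\beta_\xx=1+\min\{z\cdot s,z\cdot(g-s)\}+o(h),\qquad
\alpha_\xx=1+\min\{0,z\cdot(g-s)\}+o(h).
\]
Choose a smooth $F$, compactly supported in the interior, with $F(\theta)=0$ and $\nabla F(\theta)=s(\theta)$. By~\eqref{odd}, uniformly on $\Theta$,
\begin{align*}
(P_{i,\xx}-\Id)F&=\kappa h^2[\tr\nabla^2F+g\cdot\nabla F]+o(h^2),\\
(S_\xx-\Id)F&=\kappa h^2[\tr\nabla^2F+(g-s)\cdot\nabla F]+o(h^2).
\end{align*}
The functions in brackets are continuous. The identity $T^n-\Id=\sum_{j<n}T^j(T-\Id)$ and Lemma~\ref{lemMom} now give, as $\tau\to0$,
\[
(P_{i,\xx}^n-S_\xx^n)F(\theta)=\kappa\tau\,(|s(\theta)|^2+o(1)).
\]
Let $\nu=|P_{i,\xx}^n-S_\xx^n|(\theta,\cdot)$. Then $\nu(F^2)\le C\tau^{3/2}$. For $n\ge2$ this follows from~\eqref{cs} and the two lemmas. For $n=1$, $\nu$ has mass $O(h)$ and $|F|\le Ch$ on its support. Thus
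\[
c\tau^2\le\nu(|F|)^2\le\nu(\Theta)\,\nu(F^2)\le C\nu(\Theta)\tau^{3/2},
\]
and $\nu(\Theta)\ge c\sqrt\tau$. \qed

\subsection*{Proof of Theorem~\ref{thmTrack}}

We first quantify the cancellation obtained by averaging over $\xx$.

\begin{prop}
\label{propKey}
Assume {\rm (H1)}. If $4\le j\le n$, then $d_H(K_j,E^j)\le C\sqrt\tau\,\rho$. If $n\le3$, then $\|K-E^n\|+d_H(K^2,E^{2n})\le C\sqrt\tau\,\rho$.
\end{prop}

\begin{proof}
Fix the starting point $\theta$. Write $S_\xx=E+D_{a_\xx}$, where $a_\xx=\alpha_\xx-\alpha_e$ and $|a_\xx|\le ChG$. By the definition of $\alpha_e$, \eqref{acc} and~\eqref{lip},
\begin{align}
\left|\int a_\xx(\phi,\psi)\,Q_\theta(d\xx)\right|
&=\left|\int(\alpha_\xx(\phi,\psi)-1)\,[Q_\theta(d\xx)-p(\xx|\psi)\mu(d\xx)]\right|\nonumber\\
&\le Ch(\eta+|\psi-\theta|).
\label{cancel}
\end{align}

Suppose first that $n\le3$, and expand $(E+D_{a_\xx})^n$. Apply~\eqref{cancel} to the terms with one factor $D_{a_\xx}$, and the moment bounds to those with several. This gives $|K-E^n|\le Ch\rho(J+\Id)^n$. By~\eqref{dom}, $|K^2-E^{2n}|\le Ch\rho E^{2n}$ off the diagonal. The atoms of $K^2$ and $E^{2n}$ are the squares of two numbers that differ by at most $Ch\rho$. The second claim follows.

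Now let $4\le j\le n$. Condition $Q_\theta$ on $\{\tau G^{14}\le1\}$. By Markov's inequality, this changes $K_j(\theta,\cdot)$ by $O(\tau^2)$ in total variation, hence by $O(\tau)$ in $d_H$. It adds $O(\tau^2)$ to $\eta$ and at most doubles the moments. So we may assume that $\tau G^{14}\le1$ almost surely under $Q_\theta$.

\emph{One block.} For $4\le m\le7$, let $R_m=(1-h^4)E^m+h^4\Id$. For a signed kernel $X$, let $\|X\|_\phi$ be the norm in $L^2(R_m(\phi,\cdot))$ of the density of $X(\phi,\cdot)$ with respect to $R_m(\phi,\cdot)$. The atom of $R_m$ is at least $h^4$, so $\|E^m-R_m\|_\phi\le Ch^2$.

Let $X$ be a product of $m$ factors, of which $l\ge1$ have the form $D_a$ with $|a|\le h$, the others being $E$. We claim that
\begin{equation}
\|X\|_\phi\le Ch^{\min(l,2)}.
\label{word}
\end{equation}
Off the diagonal, $|X|\le Ch^lR_m$ by~\eqref{dom}. If $e=E(\phi,\{\phi\})$, the atom contributes at most $2h^{2l}e^{2(m-l)}/(e^m+h^4)$ to $\|X\|_\phi^2$. For $l=1$ this is at most $2h^2$. For $l\ge2$ it is at most $2h^4$, because $m\ge4$ gives
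\[
h^{2l}e^{2(m-l)}\le h^4\max(e,h)^{2m-4}\le h^4(e^m+h^4).
\]
This proves~\eqref{word}. Only the values of $a$ at points within $7h$ of $\phi$ are involved. Expanding $(E+D_{a_\xx})^m$, and using~\eqref{cancel} for the averaged terms with $l=1$, we obtain
\begin{equation}
\begin{gathered}
\|S_\xx^m-R_m\|_\phi\le ChG^7,\\
\left\|\int(S_\xx^m-R_m)\,Q_\theta(d\xx)\right\|_\phi\le Ch(h+\eta+|\phi-\theta|).
\end{gathered}
\label{block}
\end{equation}

\emph{Several blocks.} Write $j=m_1+\dots+m_k$ with $4\le m_i\le7$. Let $Y_0=\theta,Y_1,\dots,Y_k$ be the chain with kernels $R_{m_i}$. The law of $Y_i$ is a mixture of the laws $E^{j'}(\theta,\cdot)$ with $j'\le n$, so $\EE|Y_i-\theta|^2\le C\tau$ by Lemma~\ref{lemMom}. Define
\[
Z_i^\xx=\frac{dS_\xx^{m_i}(Y_{i-1},\cdot)}{dR_{m_i}(Y_{i-1},\cdot)}(Y_i)-1,\qquad
\Lambda_i^\xx=\prod_{l\le i}(1+Z_l^\xx).
\]
The $Z_i^\xx$ are martingale differences, with conditional variance at most $Ch^2G^{14}$. Hence
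\[
\EE(\Lambda_i^\xx-1)^2\le\exp(C\tau G^{14})-1\le C'\tau G^{14}.
\]
Decompose
\[
\Lambda_k^\xx-1=\sum_iZ_i^\xx+\sum_i(\Lambda_{i-1}^\xx-1)Z_i^\xx .
\]
Each sum has orthogonal terms. The second has second moment at most $C\tau^2G^{28}$, so its $Q_\theta$-average has second moment at most $C\tau^2$. The $Q_\theta$-average of the first is again a sum of martingale differences. By~\eqref{block}, its second moment is at most $Cnh^2(h^2+\eta^2+\tau)\le C\tau\rho^2$.

The average $\int\Lambda_k^\xx\,Q_\theta(d\xx)$ is the density of the algorithm, observed at the ends of the blocks, with respect to the law of $(Y_i)$. The $\chi^2$ divergence between them is therefore at most $C\tau\rho^2$. Finally, the law of $Y_k$ is within $nh^4\le\tau^2$ of $E^j(\theta,\cdot)$ in total variation, hence within $\sqrt2\,\tau$ in $d_H$.
\end{proof}

Next we need the mixing rate of $E$. We use the following case of~\cite[Theorem~1.1]{DLM1}: on a bounded connected Lipschitz domain and for small $h$, the law $B^l(\theta,\cdot)$ is within $Ce^{-clh^2}$ of the uniform law in total variation, uniformly in $\theta$ and $l$. This extends to $\theta\in\partial\Theta$, since the walk leaves such a point with probability at least $c$ at each step. Let $L^2_0$ be the space of functions in $L^2(\pi)$ with mean zero.

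\begin{lem}
\label{lemMix}
We have $\|E^l(\theta,\cdot)-\pi\|\le Ce^{-clh^2}$ for all $\theta$ and $l$. The spectrum of $E$ on $L_0^2$ lies in $[-1+c,e^{-ch^2}]$.
\end{lem}

\begin{proof}
Choose an even $l\le Ch^{-2}$ such that $\|B^l(\theta,\cdot)-B^l(\theta',\cdot)\|\le1/2$ for all $\theta,\theta'$. Since $B\le2E$, we have $B^2\le4E^2$. So the $\chi^2$ divergence of $B^2$ from $E^2$ is at most $9d_H^2(B^2,E^2)\le Ch^2$, by Lemma~\ref{lemHell}. The likelihood ratio of the two chains, observed at even times up to $l$, thus has second moment at most $(1+Ch^2)^{l/2}\le C'$. By Cauchy--Schwarz, $B^l(\theta,A)^2\le C'E^l(\theta,A)$ for every set $A$.

Since $B^l(\theta,A^c)+B^l(\theta',A)\ge1/2$, we get $E^l(\theta,A^c)+E^l(\theta',A)\ge c$. The Dobrushin coefficient of $E^l$ is therefore at most $1-c$, which proves the first claim.

For every $l$, the symmetric operator $E^l-\pi$ now has norm at most $Ce^{-clh^2}$ on $L^\infty$, hence on $L^1$ and $L^2$. This gives the upper end of the spectrum. Off the diagonal, $E\le CE^2$ by~\eqref{dom}. Comparing Dirichlet forms gives $\Id-E\le C(\Id-E^2)$ as self-adjoint operators. So $1+\lambda\ge1/C$ for every spectral value $\lambda<1$.
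\end{proof}

To prove the theorem, use Lemma~\ref{lemMix} to choose $k_0\le C/\tau$ such that $E^{nk_0}$ has Dobrushin coefficient at most $1/4$. Put $u_k=\|K^k-E^{nk}\|$. Proposition~\ref{propKey} and~\eqref{subadd} give
\[
u_k\le C\sqrt{k\tau}\,\rho\le C\rho,\qquad k\le k_0 .
\]
When $n\le3$, we group the iterations in pairs and bound a possible last one in total variation.

For small $\rho$, the Dobrushin coefficient of $K^{k_0}$ is then at most $1/2$. This gives the existence and uniqueness of $\pi_*$, and the stated rate. Finally,
\[
K^{k+k_0}-E^{n(k+k_0)}=K^k(K^{k_0}-E^{nk_0})+(K^k-E^{nk})E^{nk_0}.
\]
So $u_{k+k_0}\le u_{k_0}+u_k/4$, and $\sup_ku_k\le C\rho$. \qed

\subsection*{Proof of Theorem~\ref{thmBias}}

For $n\le3$ the result follows from Theorem~\ref{thmTrack}. Assume $n\ge4$ and put $\epsilon=h+\tau+\eta$. Each of $\rho^2$, $\rho\sqrt\tau$ and $\rho\sqrt h$ is at most $C\epsilon$. Let $\delta(\theta)$ be the distance from $\theta$ to $\partial\Theta$.

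We first compare the mean displacements under $K$ and $E^n$.

\begin{lem}
\label{lemDrift}
The vector $d(\theta)=\int(\psi-\theta)\,(K-E^n)(\theta,d\psi)$ satisfies
\[
|d(\theta)|\le C\tau\epsilon+C\sqrt\tau\,\epsilon\,\min\{1,\tau/\delta(\theta)^2\}.
\]
\end{lem}

\begin{proof}
Proposition~\ref{propKey}, Lemma~\ref{lemMom} and~\eqref{cs} give $|d|\le C\tau\rho$. This suffices if $\delta=\delta(\theta)\le32\sqrt\tau$. Assume $\delta>32\sqrt\tau$, so that also $\delta>32h$. All chains in this proof start at $\theta$. Put
\[
\omega=\tau/\delta^2,\qquad \vartheta=\tau+\sqrt\tau\,\omega,\qquad U=\{\psi:|\psi-\theta|>\delta/8\}.
\]
By Lemma~\ref{lemMom} and Markov's inequality, for $j\le n$,
\begin{equation}
S_\xx^j(\theta,U)\le CG^4\omega^2,\qquad \int_U|\psi-\theta|^2S_\xx^j(\theta,d\psi)\le CG^6\tau\omega^2 .
\label{tail}
\end{equation}
The same bounds, without $G$, hold for $K_j$ and $E^j$. Lemma~\ref{lemHell} and~\eqref{cs} then give
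\begin{equation}
\int(|\psi-\theta|+\1_U(\psi))\,|S_\xx^j-E^j|(\theta,d\psi)\le CG^3\vartheta .
\label{crude}
\end{equation}
For $j=1$, use the total variation bound of Lemma~\ref{lemHell} and the fact that the integrand is at most $h$.

\emph{The score.} Integration along a segment, (H2) and~\eqref{lip} give
\[
\int G\,\bigl|p(\xx|\psi)-p(\xx|\phi)-p(\xx|\phi)\nabla\ell_\xx(\phi)\cdot(\psi-\phi)\bigr|\,d\mu\le C|\psi-\phi|^2 .
\]
It follows that $\int\nabla\ell_\xx(\phi)p(\xx|\phi)\,d\mu=0$ at interior points $\phi$. Hence, for interior $\psi$,
\begin{align}
\Gamma(\psi):=\int\nabla\ell_\xx(\psi)\,p(\xx|\theta)\,d\mu
&=\int\nabla\ell_\xx(\psi)\,[p(\xx|\theta)-p(\xx|\psi)]\,d\mu\nonumber\\
&=-I(\theta)(\psi-\theta)+O(|\psi-\theta|^2),
\label{score}
\end{align}
where the Fisher information matrix $I(\theta)$ has norm at most $M_2$.

\emph{Localisation.} Fix a smooth $\chi:\RR^r\to[0,1]$, equal to $1$ on $b(0,1/4)$ and to $0$ outside $b(0,1/2)$. For a unit vector $u$, let
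\[
F(\psi)=u\cdot(\psi-\theta)\,\chi((\psi-\theta)/\delta).
\]
Then $|\nabla F|\le C$ and $|\nabla^2F|\le C/\delta$. By Proposition~\ref{propKey}, \eqref{cs} and~\eqref{tail},
\begin{equation}
|u\cdot d(\theta)-(K-E^n)F(\theta)|\le C\tau\rho\,\omega\le C\tau(\vartheta+\eta).
\label{local}
\end{equation}
A ball of radius $h$ that meets the support of $F$ lies in $\Theta$. If its centre is outside $U$, then $F$ is affine on it. So $F_B=(B-\Id)F$ satisfies $|F_B|\le Ch^2\delta^{-1}\1_U$.

Under (H2), for $|z|\le h$,
\begin{align*}
\alpha_\xx(\phi,\phi+z)&=1+\min\{0,z\cdot(g-\nabla\ell_\xx)(\phi)\}+O(h^2G^2),\\
\alpha_e(\phi,\phi+z)&=\int\alpha_\xx(\phi,\phi+z)\,p(\xx|\phi)\,d\mu+O(h^2).
\end{align*}
The second line follows from~\eqref{acc} and~\eqref{lip}. Using~\eqref{odd} and the zero mean of the score, we get
\begin{align}
S_\xx F-F&=F_B+\kappa h^2(g-\nabla\ell_\xx)\cdot\nabla F+O\bigl(h^3G^2(1+\delta^{-1}\1_U)\bigr),\label{genS}\\
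EF-F&=F_B+\kappa h^2g\cdot\nabla F+O\bigl(h^3(1+\delta^{-1}\1_U)\bigr).\label{genE}
\end{align}
Summing~\eqref{genE} along the chain and using~\eqref{tail} gives $|E^jF(\theta)|\le C\vartheta$. By~\eqref{tail} again, and since $u$ is arbitrary,
\begin{equation}
\left|\int(\psi-\theta)\,E^j(\theta,d\psi)\right|\le C\vartheta,\qquad j\le n.
\label{meanE}
\end{equation}

\emph{Summation.} Summing~\eqref{genS} and~\eqref{genE} gives
\[
(K-E^n)F(\theta)=\sum_{j<n}\bigl(T_{1,j}+\kappa h^2T_{2,j}-\kappa h^2T_{3,j}\bigr)+O(\tau h+\sqrt\tau\,h\omega),
\]
where
\begin{gather*}
T_{1,j}=(K_j-E^j)F_B(\theta),\qquad T_{2,j}=(K_j-E^j)(g\cdot\nabla F)(\theta),\\
T_{3,j}=\int S_\xx^j(\nabla\ell_\xx\cdot\nabla F)(\theta)\,Q_\theta(d\xx).
\end{gather*}
For $j\le3$ the chains cannot reach $U$, so $T_{1,j}=0$. For $j\ge4$, Proposition~\ref{propKey}, \eqref{cs} and~\eqref{tail} give
\[
|T_{1,j}|\le C\sqrt\tau\,\rho\,h^2\delta^{-1}\omega\le Ch^2(\vartheta+\eta).
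\]
The function $g\cdot\nabla F$ differs from its value at $\theta$ by at most $C(|\psi-\theta|+\1_U)$. So $|T_{2,j}|\le C\vartheta$ by~\eqref{crude}.

The function $\nabla\ell_\xx\cdot\nabla F$ obeys the same bound with an extra factor $G$. In $T_{3,j}$ we may therefore replace $S_\xx^j$ by $E^j$ at a cost $C\vartheta$, and then $Q_\theta$ by $p(\cdot|\theta)\mu$ at a cost $C\eta$. What remains is $E^j(\Gamma\cdot\nabla F)(\theta)$. By~\eqref{score},
\[
(\Gamma\cdot\nabla F)(\psi)=-u\cdot I(\theta)(\psi-\theta)+O\bigl(|\psi-\theta|^2+|\psi-\theta|\1_U\bigr).
\]
Its mean is $O(\vartheta)$, by~\eqref{meanE}, Lemma~\ref{lemMom} and~\eqref{tail}.

Together with~\eqref{local}, these estimates give $|d(\theta)|\le C\tau(\vartheta+\eta+h)+C\sqrt\tau\,h\omega$, which implies the lemma.
\end{proof}

The rest of the proof follows the Aubin--Nitsche duality method for finite elements~\cite{Ciarlet}. As in homogenisation~\cite{Suslina}, two errors of square root size multiply to give a first order error.

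Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\pi)$. Put
\[
\cE_j(f,v)=\langle f,(\Id-E^j)v\rangle,\qquad |f|_j^2=\frac{\cE_j(f,f)}{jh^2}.
\]
By reversibility, $\cE_j(f,f)=\frac12\iint[f(\psi)-f(\theta)]^2E^j(\theta,d\psi)\pi(d\theta)$. Lemma~\ref{lemMix} and the spectral theorem give, for $f\in L^2_0$ and $j\le n$,
\begin{equation}
\|f\|_2\le C|f|_n,\qquad |f|_n\le|f|_1,\qquad \cE_j(f,f)\le C\cE_n(f,f).
\label{forms}
\end{equation}

\emph{Step 1: an approximate equilibrium density.}
Let $\xi(\theta,\cdot)=dK(\theta,\cdot)/dE^n(\theta,\cdot)-1$ where the density ratio is at most $4$. Let $\xi=0$ on the remaining set, which includes any singular part. Then $\int\xi^2\,dE^n\le9d_H^2(K,E^n)$, and the remaining set has $K$-mass at most $4d_H^2(K,E^n)$. Define
\[
Af(\theta)=\int\xi(\theta,\psi)[f(\psi)-f(\theta)]\,E^n(\theta,d\psi).
\]
Proposition~\ref{propKey} and Cauchy--Schwarz give
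\begin{equation}
\|Af\|_2\le C\tau\rho\,|f|_n,\qquad \sup|(K-E^n-A)f|\le C\tau\rho^2\sup|f| .
\label{Abound}
\end{equation}
For small $\rho$, the form $\cE_n(v,f)-\langle v,Af\rangle$ is coercive on $L_0^2$. Indeed, by~\eqref{forms} and~\eqref{Abound}, its value at $(f,f)$ is at least $\tau|f|_n^2/2$. The Lax--Milgram theorem gives $w\in L_0^2$ such that
\begin{equation}
\cE_n(w,f)=\langle1+w,Af\rangle\qquad\text{for all }f\in L^2(\pi).
\label{weq}
\end{equation}
Constant $f$ are allowed because both sides then vanish. Taking $f=w$ yields $|w|_n\le C\rho$.

The signed measure $\nu=(1+w)\pi$ has total mass one, and~\eqref{weq} says that it is invariant for $E^n+A$. So $\|\nu-\nu K\|\le C\tau\rho^2$ by~\eqref{Abound}. By Theorem~\ref{thmTrack}, $\nu-\pi_*=\sum_{k\ge0}(\nu-\nu K)K^k$ has norm at most $C\rho^2$. It remains to prove that $\|w\|_2\le C\epsilon$.

\emph{Step 2: the dual problem.}
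From now on, $f\in W^{1,2}(\Theta)\cap L_0^2$ is the solution of
\begin{equation}
\int\nabla f\cdot\nabla v\,d\pi=\langle w,v\rangle\qquad\text{for all }v\in W^{1,2}(\Theta).
\label{neumann}
\end{equation}
It exists by the Poincar\'e inequality, and $\|f\|_{W^{1,2}}\le C\|w\|_2$. We use three classical facts.

(a) On a bounded convex domain, the weak Neumann solution of $v-\tr\nabla^2v=v_0\in L^2$ satisfies $\|v\|_{W^{2,2}}\le C\|v_0\|_{L^2}$; see~\cite[Theorem~3.2.1.3]{Grisvard}. The function $f$ solves this problem with $v_0=w+f+g\cdot\nabla f$. So $\|f\|_{W^{2,2}}\le C\|w\|_2$.

(b) Extend $f$ to an element of $W^{2,2}(\RR^r)$. By the pointwise inequality of~\cite{BH,Boj}, the remainder $R(\theta,\psi)=f(\psi)-f(\theta)-\nabla f(\theta)\cdot(\psi-\theta)$ satisfies
\[
|R(\theta,\psi)|\le|\psi-\theta|^2\,[M(\theta)+M(\psi)]
\]
for $\theta,\psi$ outside a null set. Here $M$ is a constant multiple of the maximal function of $|\nabla^2f|$, so $\|M\|_2\le C\|w\|_2$.

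(c) For $t>0$ and $v\in W^{1,1}(\Theta)$, we have $\int_{\{\delta\le t\}}|v|\le Ct\|v\|_{W^{1,1}}$. To see this for small $t$, put the origin inside $\Theta$, observe that $\{\delta\le t\}\subset\Theta\setminus(1-Ct)\Theta$, and differentiate $s\mapsto\int_{s\Theta}|v|$. Taking $v=|\nabla f|$ and $v=|\nabla f|^2$ gives
\begin{equation}
\int_{\{\delta\le t\}}|\nabla f|\,d\pi\le Ct\|w\|_2,\qquad
\int_{\{\delta\le t\}}|\nabla f|^2\,d\pi\le Ct\|w\|_2^2 .
\label{layer}
\end{equation}

Apply the second bound in~\eqref{Abound} to the coordinate functions. It gives
\[
Af(\theta)=\nabla f(\theta)\cdot[d(\theta)+O(\tau\rho^2)]+\int\xi(\theta,\psi)R(\theta,\psi)\,E^n(\theta,d\psi).
\]
By (b), reversibility and Lemma~\ref{lemMom}, $\iint R^2\,dE^n\,d\pi\le C\tau^2\|w\|_2^2$. So the last term has $L^1(\pi)$ norm at most $C\tau^{3/2}\rho\|w\|_2$. Summing~\eqref{layer} over $t=2^k\sqrt\tau$ gives
\[
\int\min\{1,\tau/\delta^2\}\,|\nabla f|\,d\pi\le C\sum_{k\ge0}4^{-k}2^k\sqrt\tau\,\|w\|_2\le C\sqrt\tau\,\|w\|_2 .
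\]
Lemma~\ref{lemDrift} now implies
\begin{equation}
|\langle1,Af\rangle|\le C\tau\epsilon\,\|w\|_2 .
\label{resid}
\end{equation}

\emph{Step 3: the discrete dual problem.}
Let $f_h\in L_0^2$ solve $(\Id-E)f_h=\kappa h^2w$. Then $|f_h|_1^2=\kappa\langle w,f_h\rangle$, so $|f_h|_1\le C\|w\|_2$ by~\eqref{forms}. We claim that
\begin{equation}
|f-f_h|_1\le C\sqrt h\,\|w\|_2 .
\label{consist}
\end{equation}
The argument is a quantitative form of the one in~\cite[Lemmas~2.3 and~2.4]{DLM2}. For $v\in L^2(\pi)$, let $\tilde v(\theta)$ be the average of $v$ over $\Theta$ with weight proportional to $\chi((\psi-\theta)/h)$. The total weight is at least $ch^r$, and constants are preserved. Therefore
\[
|v-\tilde v|(\theta)+h|\nabla\tilde v(\theta)|\le C\int|v(\psi)-v(\theta)|\,J(\theta,d\psi),
\]
so $\|v-\tilde v\|_2\le Ch|v|_1$ and $\|\nabla\tilde v\|_2\le C|v|_1$.

The mean displacement in one step of $E$ has norm at most $Ch^2+h\1\{\delta\le h\}$. By (b) and~\eqref{layer}, $\|(\Id-E)f\|_2\le Ch^{3/2}\|w\|_2$. The same bound holds for $f_h$ by definition. Hence
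\[
|\cE_1(f-f_h,v-\tilde v)|\le Ch^{5/2}\|w\|_2\,|v|_1 .
\]
Next, write the increments of $\tilde v$ as integrals along segments. With $\theta=\phi-tz$ and $\psi=\phi+(1-t)z$, the form $\cE_1(f,\tilde v)$ equals
\[
\frac1{2V}\int_0^1\!\!\int_\Theta\int_{b(0,h)}\1\{\theta,\psi\in\Theta\}\,\pi(\theta)\alpha_e(\theta,\psi)\,[f(\psi)-f(\theta)]\;z\cdot\nabla\tilde v(\phi)\,dz\,d\phi\,dt .
\]
Here $\pi(\theta)\alpha_e(\theta,\psi)=\pi(\phi)+O(h)$, and
\[
f(\psi)-f(\theta)=z\cdot\nabla f(\phi)+R(\phi,\psi)-R(\phi,\theta).
\]
By (b), keeping only $\pi(\phi)$ and $z\cdot\nabla f(\phi)$ costs at most $Ch^3\|w\|_2\|\nabla\tilde v\|_2$. The indicator equals one when $\delta(\phi)>h$. By~\eqref{layer}, removing it then costs at most $Ch^{5/2}\|w\|_2\|\nabla\tilde v\|_2$. By~\eqref{neumann}, what remains is
\[
\kappa h^2\int\nabla f\cdot\nabla\tilde v\,d\pi=\kappa h^2\langle w,\tilde v\rangle=\cE_1(f_h,\tilde v).
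\]
Thus $|\cE_1(f-f_h,v)|\le Ch^{5/2}\|w\|_2|v|_1$ for every $v$. Taking $v=f-f_h$ proves~\eqref{consist}.

\emph{Step 4: conclusion.}
By~\eqref{forms} and $|w|_n\le C\rho$,
\[
\cE_n(w,f_h)=\kappa h^2\sum_{j<n}\langle w,E^jw\rangle\ge\kappa\tau\bigl(\|w\|_2^2-C\tau\rho^2\bigr).
\]
On the other hand, \eqref{weq}, \eqref{resid}, \eqref{Abound} and~\eqref{consist} give
\begin{align*}
\cE_n(w,f_h)&=\langle1,Af\rangle+\langle1,A(f_h-f)\rangle+\langle w,Af_h\rangle\\
&\le C\tau\bigl(\epsilon\|w\|_2+\rho\sqrt h\,\|w\|_2+\rho\|w\|_2^2\bigr).
\end{align*}
For small $\rho$ the last term can be absorbed. We obtain $\|w\|_2^2\le C\epsilon\|w\|_2+C\epsilon^2$, so $\|w\|_2\le C\epsilon$. \qed

\subsection*{Proof of Corollary~\ref{corExact}}

Let $\tau_k=n_k\Delta_k^2/4$, which tends to zero. Replace each iteration $k>k_1$ by $n_k$ exchange steps of size $\Delta_k$. By Proposition~\ref{propKey} and~\eqref{subadd}, this changes the law at any time by at most
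\[
C\Bigl(\sum_{k>k_1}\tau_k(\tau_k+\eta_k^2)\Bigr)^{1/2},
\]
which tends to zero as $k_1\to\infty$.

The law at time $k_1$ is absolutely continuous, apart from an atom at the starting point. The mass of this atom tends to zero, since every late iteration moves with probability at least $c$. For large $k_1$, this law is therefore as close as we wish, in total variation, to a law with density in $L^2(\pi)$. From such a law, the exchange steps converge to $\pi$, by the spectral bound of Lemma~\ref{lemMix} and $\sum_k\tau_k=\infty$. \qed

\subsection*{Proof of Theorem~\ref{thmSharp}}

The upper bound is Theorem~\ref{thmBias}. For the lower bound we expand the equilibrium equation, in the manner of~\cite{TT,VZT}. Let $m=N(\yy)$, $\lambda=e^\theta$ and $X=m-N(\xx)$. Then
\[
\pi\propto e^{m\theta-\lambda},\qquad \EE_\theta X=g,\qquad {\rm Var}_\theta X=\lambda=-g',
\]
and $\alpha_\xx(\theta,\theta+z)=\min\{1,e^{Xz}\}$.

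Fix a smooth $f$ with compact support in the interior of $\Theta$. The constants below may depend on $f$. Put $L_Xf=f''+Xf'$ and $Lf=f''+gf'$. For small $h$, Taylor's formula gives
\begin{align*}
(S_\xx-\Id)f(\theta)&=\frac1{2h}\int_{-h}^h[f(\theta+z)-f(\theta)]\min\{1,e^{Xz}\}\,dz\\
&=\Bigl(\frac{h^2}6-\frac{|X|h^3}{16}\Bigr)L_Xf(\theta)+O(h^4G^3).
\end{align*}
On functions supported away from $\partial\Theta$, this operator commutes with differentiation. So the expansion can be iterated:
\[
(S_\xx-\Id)^2f=\frac{h^4}{36}L_X^2f+O(h^5),\qquad (S_\xx-\Id)^3f=O(h^6),
\]
with constants polynomial in $G$. Since $S_\xx$ is a Markov kernel,
\[
\Bigl|S_\xx^nf-f-n(S_\xx-\Id)f-\binom n2(S_\xx-\Id)^2f\Bigr|\le\binom n3\sup|(S_\xx-\Id)^3f| .
\]
Averaging over $\xx$ gives, uniformly in $\theta$,
\[
\frac{Kf-f}\tau=\frac16Lf-\frac h{16}\EE_\theta\bigl[|X|L_Xf\bigr]+\frac\tau{72}\EE_\theta\bigl[L_X^2f\bigr]+O\bigl((h+\tau)^2\bigr).
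\]
Integrate with respect to $\pi_*$. The left side vanishes. By Theorem~\ref{thmBias}, $\pi_*$ may be replaced by $\pi$ in the second and third terms on the right.

Let $a(\theta)=\EE_\theta|X|$. Then $a'=-{\rm Cov}_\theta(|X|,X)=\lambda\,[1-2\PP_\theta(N<m)]$. Using $\pi'=g\pi$ and $\pi''=(g^2-\lambda)\pi$, integration by parts gives
\begin{align*}
\int\EE_\theta\bigl[|X|L_Xf\bigr]\pi\,d\theta&=\int[af''+(ag-a')f']\,\pi\,d\theta=-2\int\pi a'f'\,d\theta,\\
\int\EE_\theta\bigl[L_X^2f\bigr]\pi\,d\theta&=\int[f''''+2gf'''+(g^2+\lambda)f'']\,\pi\,d\theta=2\int\pi\lambda f''\,d\theta .
\end{align*}
Since $\pi(Lf)=0$, we obtain
\begin{equation}
(\pi_*-\pi)(Lf)=-\frac{3h}4\int\pi a'f'\,d\theta+\frac\tau6\int(\pi\lambda)'f'\,d\theta+O\bigl((h+\tau)^2\bigr).
\label{expansion}
\end{equation}

The functions $1$, $\pi a'$ and $(\pi\lambda)'=\pi\lambda(m+1-\lambda)$ extend analytically to $\RR$. As $\theta\to\infty$, the last two tend to zero and are equivalent to $\pi\lambda$ and $-\pi\lambda^2$, respectively. So the three functions are linearly independent on every interval. We can therefore choose a smooth $f'$, compactly supported in the interior of $\Theta$, with
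\[
\int f'\,d\theta=0,\qquad \int\pi a'f'\,d\theta=-1,\qquad \int(\pi\lambda)'f'\,d\theta=1 .
\]
The first condition gives a compactly supported primitive $f$. For small $\tau$, \eqref{expansion} yields $(\pi_*-\pi)(Lf)\ge c(h+\tau)$. As $Lf$ is a fixed bounded function, the lower bound follows. \qed

\end{document}
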